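\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dl}{\underline{d}}
\newcommand{\GM}{\operatorname{GM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\bf Competitive Data Markets with Refusable Contracts:\\
Sharp Lower Bounds on Inefficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Westenbroek, Dong, Ratliff and Sastry studied a market in which $M$ buyers pay $N$ effort-averse data sources according to how well each reading agrees with the others, and found that it may have no equilibrium. Their participation constraints overlook a source who refuses some contracts and then lowers her effort. We include this option and determine how efficient the market can be, assuming that each buyer values each source enough to pay for positive effort alone. In the game where buyers must keep all contracts acceptable, a generalized Nash equilibrium always exists. However, every equilibrium ranks the buyers at each source, and incentives compound along the ranking. In linear regression with $n<N$ parameters, for all nonnegative quadratic scores that vanish on noiseless data, the geometric mean of the incentives is at least of order $\theta^M$, where $\theta=N/(N-n)$. With identical fixed valuations and a common exponential effort function, the price of stability is therefore at least $(1-o(1))M\ln\theta/\ln M$ as $M\to\infty$. Weighted leave-one-out scores attain this bound on every design in general position. For the same effort function, if all buyers score two sources against each other with weights bounded below, then a bounded number of buyers pay all but a bounded part of those sources' bills, which grow at least linearly in $M$.
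\end{abstract}

\section{Introduction}
\label{sec:intro}

A firm that buys measurements usually cannot see how carefully they were taken, and often has no ground truth to check them against. It can still compare each reading with a prediction made from the other readings. Cai, Daskalakis and Papadimitriou~\cite{cai} showed that this suffices for a single buyer: a fixed fee, less a multiple of the squared leave-one-out residual, buys the socially optimal effort at cost.

Readings can be copied, so the same sources may serve many buyers. Westenbroek, Dong, Ratliff and Sastry~\cite{w17} introduced the resulting game between buyers and reduced it to a Leontief system of linear equations. They concluded that the market has no equilibrium when a certain spectral radius is at least one. Otherwise it has a continuum of equilibria, typically inefficient, in which the bill can be divided in any way. Their journal article~\cite{w20} treats more general effort functions. Wadhwa and Dong~\cite{wd} showed that standard refinements do not resolve the division of the bill.

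These works aim to describe markets in which every source signs every contract, and all three express this by the same two constraints. The total expected payment must cover the source's effort, and each buyer's expected payment must be nonnegative. In~\cite{w17} these are stated to be necessary and sufficient for acceptance. They are necessary, but they are not sufficient if contracts can be refused individually. A contract that pays zero on average and raises the source's effort is one that she strictly prefers to refuse.

We study the same game with the full acceptance constraints, assuming that each buyer values each source enough to pay for positive effort alone. The conclusions about existence, efficiency and the bill all change.
\begin{enumerate}
\item A generalized Nash equilibrium exists for any number of buyers and any nonnegative coupling between sources. Every equilibrium ranks the buyers at each source, and the best one solves a ranked version of the Leontief system (Theorem~\ref{thm:rank}).
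\item When the buyers use the same scores and have ordered valuations, we find the best equilibrium in closed form. Its incentives form a matrix geometric series with one term per buyer (Theorem~\ref{thm:least}).
\item In linear regression, incentives grow at least like $(N/(N-n))^M$ for all nonnegative quadratic scores that vanish on noiseless data. With identical valuations and exponential effort functions, the price of stability is at least of order $M/\ln M$. We find the optimal leading constant for every design in general position (Theorem~\ref{thm:reg}).
\item With exponential effort functions, the bill of a source who is scored mutually with another falls almost entirely on a bounded number of buyers, even if the buyers are identical (Theorem~\ref{thm:bill}).
\end{enumerate}
It is asked in~\cite{w17} whether some other mechanism is efficient with many buyers. The third result gives a negative answer, under the full acceptance constraints, for a class of scores that includes the squared residual of every linear unbiased predictor.

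In the terminology of Bernheim and Whinston~\cite{bw}, we move from intrinsic to delegated common agency. Martimort and Stole~\cite{ms} study a complete-information model with one agent in which this move preserves the equilibrium outputs. Prat and Rustichini~\cite{pr} treat many principals and many agents, with each agent paid for her own observable action. Our effects come from paying a source partly for the accuracy of her peers. Several of our tools are borrowed. Marginal-cost fees and chains of tight coalitions come from Shapley's theory of convex games~\cite{shapley}, which Laussel and Le Breton~\cite{llb} applied to common agency. Lemma~\ref{lem:trace} is a form of the dimension bound for distinguishing quantum states (see Nayak~\cite{nayak}), and our optimal weights come from Forster's theorem~\cite{forster}. A ranking of identical parties also arises, for a different reason, in Winter's work on teams~\cite{winter}.

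Section~\ref{sec:form} sets up the market and the acceptance constraints. Section~\ref{sec:results} states and proves the results, and Section~\ref{sec:example} works out an example. Section~\ref{sec:closing} explains which results depend on the constrained formulation.

\section{Mathematical formulation}
\label{sec:form}

The model is that of~\cite{w17}, with the general effort functions and nonnegative, unbounded efforts considered in~\cite{w20}. The new ingredient is Definition~\ref{def:accept}.

\subsection{Data market}

There are sources $\Sc=\{1,\dots,N\}$ and buyers $\Bc=\{1,\dots,M\}$. The buyers wish to estimate an unknown function $f$, which source $i$ can measure at a known point $x_i$. Subscripts refer to sources and superscripts to buyers. For an array $(z_i^k)$ and a set $T\subseteq\Bc$ we write $z_i(T)=\sum_{k\in T}z_i^k$. Inequalities between vectors or matrices are entrywise.

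\subsection{Strategic data sources}

Source $i$ privately chooses an effort $e_i\ge0$ and obtains the reading $y_i=f(x_i)+\epsilon_i$. The errors are independent, with mean zero and variances $\sigma_i^2(e_i)$. She gives this reading to every buyer whose contract she signs. Her utility is her expected payment minus $e_i$.

\begin{assumption}
\label{ass:sigma}
Each $\sigma_i:[0,\infty)\to(0,\infty)$ is strictly decreasing, convex and twice continuously differentiable.
\end{assumption}

Suppose that the source is charged $D\ge0$ per unit of variance. Her least cost is
\begin{equation}
\label{eq:phi}
\phi_i(D)=\min_{e\ge0}\,\{e+D\sigma_i^2(e)\}.
\end{equation}
The function $\sigma_i^2$ is strictly convex, and its derivative increases to $0$. Hence the minimizer $e_i(D)$ is unique and continuous in $D$. It is zero up to $\dl_i=-1/(\sigma_i^2)'(0)$ and strictly increasing afterwards. Put $v_i(D)=\sigma_i^2(e_i(D))$. Then $\phi_i$ is concave, $\phi_i(0)=0$, and $\phi_i'=v_i$. The function $v_i$ is constant on $[0,\dl_i]$ and strictly decreasing on $[\dl_i,\infty)$.

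By the \emph{exponential model} we mean the effort function $\sigma_i(e)=\exp(-\alpha e)$ of~\cite{w17}, with the same $\alpha>0$ for all sources. In this model $\dl_i=1/(2\alpha)$, and for $D\ge\dl_i$,
\begin{equation}
\label{eq:expo}
v_i(D)=\frac1{2\alpha D},\qquad e_i(D)=\frac{\ln(2\alpha D)}{2\alpha},\qquad \phi_i(D)=\frac{1+\ln(2\alpha D)}{2\alpha}.
\end{equation}

\subsection{Strategic data buyers}

Buyer $k$ pays $p_i^k$ to source $i$. For separable estimators, her cost in~\cite{w17} is
\[
J^k=\sum_{i\in\Sc}\Big(\gamma_i^k\sigma_i^2(e_i)+\E\,p_i^k\Big).
\]
The \emph{valuation} $\gamma_i^k$ measures how much the variance of source $i$ harms her estimate, net of any benefit she draws from the harm to her rivals. We treat the valuations as given.

\begin{assumption}
\label{ass:gamma}
$\gamma_i^k>\dl_i$ for all $i\in\Sc$ and $k\in\Bc$.
\end{assumption}

Thus a sole buyer with valuations $\gamma^k$ would purchase positive effort from every source. Assumptions~\ref{ass:sigma} and~\ref{ass:gamma} are in force throughout.

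\subsection{Structure of payment contracts}

Buyer $k$ chooses a \emph{fee} $c_i^k$ and a \emph{slope} $d_i^k\ge0$, and offers $p_i^k=c_i^k-d_i^ks_i^k(y)$. The \emph{score} $s_i^k$ is a fixed function of the readings that satisfies
\begin{equation}
\label{eq:score}
\E\,s_i^k(y)=\sum_{l\in\Sc}\xi_{i,l}^k\,\sigma_l^2(e_l),\qquad \xi_{i,l}^k\ge0,\quad \xi_{i,i}^k=1.
\end{equation}
We write $\Xi^k=(\xi_{i,l}^k)$. The score used in~\cite{cai,w17} is $(y_i-\hat f^k_{-i}(x_i))^2$, where $\hat f^k_{-i}$ is fitted without source $i$.

If source $i$ signs every contract, her total incentive is $D_i=d_i(\Bc)$ and her optimal effort is $e_i(D_i)$, whatever effort the others exert. We abbreviate $e_i=e_i(D_i)$ and $v_i=v_i(D_i)$. The \emph{net fee}
\begin{equation}
\label{eq:net}
a_i^k=c_i^k-d_i^k\sum_{l\ne i}\xi_{i,l}^kv_l
\end{equation}
is the part of the expected payment that source $i$ cannot influence. With this notation,
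\begin{equation}
\label{eq:cost}
\E\,p_i^k=a_i^k-d_i^kv_i,\qquad J^k=\sum_{i\in\Sc}\big((\gamma_i^k-d_i^k)v_i+a_i^k\big).
\end{equation}

The sources decide simultaneously what to sign and how hard to work. If source $i$ alone deviates, signing only the contracts of the buyers in $T$, her best utility is
\[
V_i(T)=a_i(T)-\phi_i(d_i(T)).
\]

\begin{definition}
\label{def:accept}
A profile $(c,d)$ is \emph{accepted} if $V_i(\Bc)\ge V_i(T)$ for all $i\in\Sc$ and $T\subseteq\Bc$. It is a \emph{generalized Nash equilibrium (GNE)} if it is accepted and no buyer $k$ can reach an accepted profile with smaller $J^k$ by changing only $(c^k,d^k)$.
\end{definition}

A profile is thus accepted exactly when signing everything is an equilibrium among the sources. The case $T=\emptyset$ is the first participation constraint of~\cite{w17}. The case $T=\Bc\setminus\{k\}$ reads
\begin{equation}
\label{eq:single}
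\E\,p_i^k\ \ge\ \phi_i(D_i)-\phi_i(D_i-d_i^k)-d_i^kv_i .
\end{equation}
The right side is nonnegative by concavity, so the second constraint $\E\,p_i^k\ge0$ follows, as does $c_i^k\ge0$. The right side is strictly positive whenever $d_i^k>0$ and $e_i>0$. This is why the two earlier constraints do not imply acceptance.

\section{Results}
\label{sec:results}

The system obtained in~\cite{w17} is
\begin{equation}
\label{eq:leontief}
d_q^k=\gamma_q^k+\sum_{i\ne q}\ \sum_{j\ne k}\xi_{i,q}^jd_i^j .
\end{equation}
The double sum has a simple meaning. When buyer $k$ makes source $q$ more accurate, every rival $j$ pays more to the other sources, and $k$ can cut her own fees by that amount. With refusable contracts, she can capture the extra payment of $j$ only if a source who refused $k$ would also want to refuse $j$. We will see that this relation is governed by an ordering.

A \emph{ranking profile} $\pi$ assigns to each source $i$ a linear order $\prec_i$ on $\Bc$. We say that $j$ comes after $k$ at $i$ if $j\succ_i k$. Define the nonnegative linear map $A_\pi$ by
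\[
(A_\pi d)_q^k=\sum_{i\ne q}\ \sum_{j\succ_i k}\xi_{i,q}^jd_i^j .
\]

\begin{theorem}
\label{thm:rank}
Suppose that Assumptions~\ref{ass:sigma} and~\ref{ass:gamma} hold.
\begin{enumerate}
\item[(a)] For every GNE $(c,d)$ there is a ranking profile $\pi$ with $d\ge\gamma+A_\pi d$. Every source has utility zero.
\item[(b)] If $d\ge0$ satisfies $d=\gamma+A_\pi d$ for some $\pi$, then $(c,d)$ is a GNE for suitable fees $c$.
\item[(c)] A GNE exists.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. At an accepted profile, call $T\subseteq\Bc$ \emph{tight at $i$} if $V_i(T)=V_i(\Bc)$. The first lemma is the standard uncrossing argument for convex games~\cite{shapley}.

\begin{lemma}
\label{lem:chain}
At an accepted profile, the sets tight at $i$ are closed under union and intersection. If $d_i^k>\dl_i$ for all $k$, they form a chain under inclusion.
\end{lemma}

\begin{proof}
Let $T$ and $T'$ be tight. Put $z=d_i(T\cap T')$, $u=d_i(T\setminus T')$ and $u'=d_i(T'\setminus T)$. The net fees cancel in the identity
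\[
V_i(T\cup T')+V_i(T\cap T')-V_i(T)-V_i(T')=\int_0^u\big(v_i(z+t)-v_i(z+u'+t)\big)\,dt .
\]
The right side is nonnegative. The left side is nonpositive, since $T$ and $T'$ maximize $V_i$. Both sides therefore vanish, and $T\cup T'$ and $T\cap T'$ are tight. If all slopes exceed $\dl_i$ and neither set contains the other, then $u,u'>\dl_i$. The integral is then positive, which is a contradiction.
\end{proof}

\begin{lemma}
\label{lem:dev}
In a GNE, for each source $i$ and buyer $k$ there is a largest set $P_i^k$ that is tight at $i$ and omits $k$. For every source $q$,
\begin{equation}
\label{eq:foc}
d_q^k\ \ge\ \gamma_q^k+\sum_{i\ne q}\ \sum_{j\notin P_i^k\cup\{k\}}\xi_{i,q}^jd_i^j .
\end{equation}
\end{lemma}

\begin{proof}
If every set tight at $i$ contained $k$, buyer $k$ could lower $c_i^k$ slightly and the profile would remain accepted. So some tight set omits $k$. The union $P_i^k$ of all such sets is tight by Lemma~\ref{lem:chain}.

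Fix $q$ and $k$. For $i\ne q$ put
\[
b_i^j=\xi_{i,q}^jd_i^j,\qquad r_i=b_i\big(\Bc\setminus(P_i^k\cup\{k\})\big).
\]
Let buyer $k$ raise $d_q^k$ by $t>0$. The variance of source $q$ falls by $\Delta=v_q(D_q)-v_q(D_q+t)\ge0$, and the other variances do not change. By \eqref{eq:net}, a rival's net fee $a_i^j$ rises by $\Delta b_i^j$ if $i\ne q$, and is unchanged if $i=q$. Buyer $k$ controls her own net fees through $c^k$. Let her raise $a_q^k$ by $\phi_q(D_q+t)-\phi_q(D_q)$, and lower $a_i^k$ by $\Delta r_i$ for each $i\ne q$.

We claim that the new profile is accepted when $\Delta$ is small enough. At source $q$, the value $V_q(T)$ is unchanged if $k\notin T$. If $k\in T$, it changes by
\[
\big[\phi_q(D_q+t)-\phi_q(D_q)\big]-\big[\phi_q(d_q(T)+t)-\phi_q(d_q(T))\big].
\]
This is at most zero by concavity, and it is zero for $T=\Bc$. At a source $i\ne q$, the value $V_i(\Bc)$ rises by $\Delta b_i(P_i^k)$, and there are three kinds of sets to compare it with.
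\begin{itemize}
\item If $k\in T$, then $V_i(T)$ changes by $\Delta\big(b_i(T\setminus\{k\})-r_i\big)\le\Delta b_i(P_i^k)$.
\item If $T\subseteq P_i^k$, then $V_i(T)$ changes by $\Delta b_i(T)\le\Delta b_i(P_i^k)$.
\item Any other $T$ was not tight, so its constraint still holds for small $\Delta$.
\end{itemize}
This proves the claim.

By \eqref{eq:cost} and the bound $\phi_q(D_q+t)-\phi_q(D_q)\le t\,v_q(D_q)$, the change in $J^k$ is at most
\[
\Delta\Big(d_q^k+t-\gamma_q^k-\sum_{i\ne q}r_i\Big).
\]
Let $t$ decrease to $t_0=\max\{0,\dl_q-D_q\}$. Then $\Delta$ is positive and tends to zero. The deviation cannot be profitable, so
\[
d_q^k+t_0\ \ge\ \gamma_q^k+\sum_{i\ne q}r_i .
\]
If $t_0>0$, the left side is at most $D_q+t_0=\dl_q$, contrary to Assumption~\ref{ass:gamma}. Hence $t_0=0$, which gives \eqref{eq:foc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
(a) Lemma~\ref{lem:dev} gives $d_i^k\ge\gamma_i^k>\dl_i$, so the sets tight at $i$ form a chain. Choose $\prec_i$ so that each of them is an initial segment. Since $P_i^k$ is an initial segment that omits $k$, it omits every $j\succ_ik$. Thus \eqref{eq:foc} implies $d\ge\gamma+A_\pi d$. The set $\bigcap_kP_i^k=\emptyset$ is tight, so $V_i(\Bc)=0$.

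(b) Let $I_i^k=\{j:j\prec_ik\}$, and choose $c$ so that
\begin{equation}
\label{eq:fees}
a_i^k=\phi_i\big(d_i(I_i^k)+d_i^k\big)-\phi_i\big(d_i(I_i^k)\big).
\end{equation}
For any $T$, concavity and telescoping give
\[
a_i(T)\le\sum_{k\in T}\Big[\phi_i\big(d_i(T\cap I_i^k)+d_i^k\big)-\phi_i\big(d_i(T\cap I_i^k)\big)\Big]=\phi_i(d_i(T)),
\]
with equality when $T$ is an initial segment. So the profile is accepted and each $I_i^k$ is tight at $i$.

Suppose that buyer $k$ moves to another accepted profile, whose quantities we mark with tildes. The constraint $\tilde V_i(\Bc)\ge\tilde V_i(I_i^k)$ says that
\[
\E\,\tilde p_i^k\ \ge\ \tilde e_i+(D_i-d_i^k)\tilde v_i-\sum_{j\succ_ik}\Big(c_i^j-d_i^j\sum_{q\ne i}\xi_{i,q}^j\tilde v_q\Big)-\phi_i\big(d_i(I_i^k)\big).
\]
Add $\gamma_i^k\tilde v_i$ and sum over $i$. The quantity $C=\sum_i\big[\sum_{j\succ_ik}c_i^j+\phi_i(d_i(I_i^k))\big]$ does not depend on the deviation, and we obtain
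\begin{align*}
\tilde J^k&\ge\sum_q\Big[\tilde e_q+\big(\gamma_q^k+D_q-d_q^k+(A_\pi d)_q^k\big)\tilde v_q\Big]-C\\
&=\sum_q\big[\tilde e_q+D_q\tilde v_q\big]-C\ \ge\ \sum_q\phi_q(D_q)-C .
\end{align*}
Both inequalities are equalities at the original profile. Hence $\tilde J^k\ge J^k$.

(c) Use the order $1\prec2\prec\dots\prec M$ at every source. The system in (b) becomes
\begin{equation}
\label{eq:tri}
d^k=\gamma^k+\sum_{j>k}(\Xi^j-I)^\top d^j ,
\end{equation}
which determines nonnegative vectors $d^M,d^{M-1},\dots,d^1$ in turn.
\end{proof}

Since equilibria exist, we can ask how good the best one is.

\begin{definition}
Let $\Gamma_i=\gamma_i(\Bc)$. As in~\cite{w17}, the \emph{social loss} is $\Lc=\sum_i(\Gamma_i\sigma_i^2(e_i)+e_i)$. Its minimum over all efforts is $\hat\Lc=\sum_i\phi_i(\Gamma_i)$. We write $\Lc^*$ for the infimum of $\Lc$ over all GNE. The \emph{price of stability} is $\Lc^*/\hat\Lc$.
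\end{definition}

A lower bound on the price of stability applies to every equilibrium, and hence also to the price of anarchy. The $i$th term of $\Lc$ is strictly convex in the effort and is smallest at $e_i(\Gamma_i)$. It is therefore strictly increasing in $D_i$ on $[\Gamma_i,\infty)$. Every GNE has $D\ge\Gamma$, so smaller equilibrium incentives are always better.

\begin{corollary}
\label{cor:best}
The value $\Lc^*$ is attained, at a nonnegative solution of $d=\gamma+A_\pi d$ for some $\pi$. Moreover, $\Lc^*=\hat\Lc$ if and only if, for each source $i$, at most one buyer $j$ has $\xi_{i,q}^j>0$ for some $q\ne i$.
\end{corollary}

\begin{proof}
Take a GNE with slopes $d$, and take $\pi$ from Theorem~\ref{thm:rank}(a). The iterates of $z\mapsto\gamma+A_\pi z$ starting from $0$ increase and stay below $d$. Their limit $d^\pi$ depends only on $\pi$. By Theorem~\ref{thm:rank}(b) it belongs to a GNE, whose loss is no larger. There are finitely many $\pi$, so the infimum is attained. It equals $\hat\Lc$ exactly when $d^\pi=\gamma$ for some $\pi$, that is, when $A_\pi\gamma=0$. This says that only the first buyer at each source $i$ can have $\xi_{i,q}^j>0$ with $q\ne i$.
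\end{proof}

Different sources may rank the buyers differently, and one might hope to reduce the loss by varying the rankings. The next result shows that this does not help when the buyers are comparable. Let $\gamma_q^{(r)}$ be the $r$th largest of $\gamma_q^1,\dots,\gamma_q^M$.

\begin{theorem}
\label{thm:least}
Let $\Xi$ be a nonnegative matrix with unit diagonal such that $\Xi^k\ge\Xi$ for all $k$. Then every GNE satisfies
\begin{equation}
\label{eq:series}
D\ \ge\ \sum_{r=1}^M(\Xi^\top)^{r-1}\gamma^{(r)} .
\end{equation}
If $\Xi^k=\Xi$ for all $k$ and $\gamma^1\ge\dots\ge\gamma^M$, then the GNE given by \eqref{eq:fees} and \eqref{eq:tri} attains equality, and its social loss is $\Lc^*$.
\end{theorem}

We compare the rankings by following their final segments. Fix a GNE and a ranking profile as in Theorem~\ref{thm:rank}(a). For $0\le m\le M$, let $L_i(m)$ be the set of the last $m$ buyers at source $i$, and put
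\[
R_q(m)=d_q\big(L_q(m)\big),\qquad U_q(m)=\sum_{i\ne q}\ \sum_{j\in L_i(m)}\xi_{i,q}^jd_i^j .
\]
Define vectors $Z(0),\dots,Z(M)$ by
\begin{equation}
\label{eq:Z}
Z(0)=0,\qquad Z(m+1)=Z(m)+U(m)+\gamma^{(M-m)} .
\end{equation}

\begin{lemma}
\label{lem:suffix}
$R(m)\ge Z(m)$ for $0\le m\le M$. In particular, $D\ge Z(M)$.
\end{lemma}

\begin{proof}
Sum the inequality $d_q^k\ge\gamma_q^k+(A_\pi d)_q^k$ over the $m$ buyers $k\in L_q(m)$. The valuations contribute at least $\sum_{r=0}^{m-1}\gamma_q^{(M-r)}$. Now fix $i\ne q$. The buyers after $k$ at $i$ form a set $L_i(r_k)$, and the $m$ nonnegative integers $r_k$ are distinct. Since $\sum_{j\in L_i(r)}\xi_{i,q}^jd_i^j$ is nondecreasing in $r$,
\[
\sum_{k\in L_q(m)}\ \sum_{j\succ_ik}\xi_{i,q}^jd_i^j\ \ge\ \sum_{r=0}^{m-1}\ \sum_{j\in L_i(r)}\xi_{i,q}^jd_i^j .
\]
Summing over $i\ne q$ gives $R_q(m)\ge\sum_{r<m}\big(\gamma_q^{(M-r)}+U_q(r)\big)=Z_q(m)$.
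\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:least}]
We have $U(m)\ge(\Xi-I)^\top R(m)\ge(\Xi-I)^\top Z(m)$. Hence $Z(m+1)\ge\Xi^\top Z(m)+\gamma^{(M-m)}$, and \eqref{eq:series} follows by induction and Lemma~\ref{lem:suffix}. Under the additional hypotheses, \eqref{eq:tri} gives $R(m+1)=\Xi^\top R(m)+\gamma^{(M-m)}$, so equality holds. This GNE minimizes every $D_i$ at once, and therefore minimizes $\Lc$.
\end{proof}

The bound \eqref{eq:series} depends on the scores. We now show that, in regression, no choice of scores from a broad class avoids exponential growth.

\begin{assumption}
\label{ass:reg}
The vector $(f(x_i))_{i\in\Sc}$ equals $X\beta$, where $\beta\in\R^n$ is unknown and $X$ is a known $N\times n$ matrix of rank $n$, with $1\le n<N$. Each score has the form $s_i^k(y)=y^\top Q_i^ky$, where $Q_i^k$ is symmetric positive semidefinite, $Q_i^kX=0$ and $(Q_i^k)_{ii}=1$.
\end{assumption}

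Up to normalization, these are the nonnegative quadratic forms that vanish on noiseless data and depend on the source's own reading. They satisfy \eqref{eq:score} with $\xi_{i,l}^k=(Q_i^k)_{ll}$. They include the squared residual of any linear unbiased predictor of $f(x_i)$ from the other readings, and averages of such squares. Each buyer may use a different score for each source.

Write $\GM(z)=(z_1\cdots z_N)^{1/N}$, and put
\[
\theta=\frac N{N-n},\qquad \Theta_M=\frac{1+\theta+\dots+\theta^{M-1}}M,\qquad \psi(z)=z-1-\ln z .
\]
Call positive weights $w\in\R^N$ \emph{balancing} if the orthogonal projection onto the column space of $\operatorname{diag}(w)^{1/2}X$ has all diagonal entries equal to $n/N$.

\begin{theorem}
\label{thm:reg}
Suppose that Assumptions~\ref{ass:sigma}--\ref{ass:reg} hold.
\begin{enumerate}
\item[(a)] Every GNE satisfies $\GM(D)\ge\sum_{r=1}^M\theta^{r-1}\GM(\gamma^{(r)})$.
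\item[(b)] In the exponential model with identical valuations $\gamma_i^k=\gamma_i$,
\begin{equation}
\label{eq:loss}
\Lc^*-\hat\Lc\ \ge\ \frac N{2\alpha}\,\psi(1/\Theta_M).
\end{equation}
As $M\to\infty$ with $X$, $\alpha$ and $(\gamma_i)$ fixed, the price of stability is at least $(1-o(1))M\ln\theta/\ln M$, uniformly over the scores.
\item[(c)] In the setting of (b), let $w$ be balancing, and let every buyer use the squared leave-one-out residuals of least squares with weights $w$. Then the price of stability is $(1+o(1))M\ln\theta/\ln M$. If $(\gamma_i)$ is proportional to $w$, then \eqref{eq:loss} is an equality for every $M$. Balancing weights exist whenever $X$ is in general position, meaning that any $n$ of its rows are linearly independent.
\end{enumerate}
\end{theorem}

The dimension enters through the following known inequality, which we prove for completeness.

\begin{lemma}
\label{lem:trace}
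Let $K_1,\dots,K_N$ be positive semidefinite $N\times N$ matrices whose sum $K$ has positive diagonal. Then $\sum_q(K_q)_{qq}/K_{qq}\le\rank K$.
\end{lemma}

\begin{proof}
Let $S=K^{1/2}$, let $S^+$ be its pseudoinverse, and put $F_q=S^+K_qS^+$. The matrices $F_q$ are positive semidefinite and sum to the orthogonal projection onto the range of $K$. That range contains the range of $K_q$, so $K_q=SF_qS$. If $u_q$ is the $q$th column of $S$, then
\[
(K_q)_{qq}=u_q^\top F_qu_q\le\|u_q\|^2\tr F_q=K_{qq}\tr F_q .
\]
Divide by $K_{qq}$ and sum over $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
(a) Fix $1\le m<M$ and let $K_i=\sum_{j\in L_i(m)}d_i^jQ_i^j$. Their sum $K$ satisfies $KX=0$, so its rank is at most $N-n$. Also $(K_q)_{qq}=R_q(m)>0$ and $K_{qq}=R_q(m)+U_q(m)$. Lemmas~\ref{lem:suffix} and~\ref{lem:trace} give
\[
\frac1N\sum_q\frac{Z_q(m)}{Z_q(m)+U_q(m)}\ \le\ \frac1N\sum_q\frac{R_q(m)}{R_q(m)+U_q(m)}\ \le\ \frac1\theta .
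\]
By the inequality of arithmetic and geometric means, $\GM(Z(m)+U(m))\ge\theta\GM(Z(m))$. This holds trivially for $m=0$ as well. The geometric mean is superadditive on nonnegative vectors, so \eqref{eq:Z} yields
\[
\GM(Z(m+1))\ \ge\ \theta\GM(Z(m))+\GM(\gamma^{(M-m)}).
\]
Induction and $D\ge Z(M)$ prove (a).

(b) By \eqref{eq:expo}, every GNE has
\begin{equation}
\label{eq:gap}
\Lc-\hat\Lc=\frac1{2\alpha}\sum_q\psi(\Gamma_q/D_q),\qquad \Gamma_q=M\gamma_q .
\end{equation}
By (a), the numbers $\ln(D_q/\Gamma_q)$ have mean at least $\ln\Theta_M\ge0$. The function $x\mapsto\psi(\exp(-x))$ is convex, and it is increasing for $x\ge0$. Jensen's inequality gives \eqref{eq:loss}. The asymptotic statement follows from
\begin{equation}
\label{eq:asym}
\psi(1/\Theta_M)=\ln\Theta_M+O(1)=M\ln\theta-\ln M+O(1),\qquad \hat\Lc=\frac N{2\alpha}\big(\ln M+O(1)\big).
\end{equation}

(c) Let $H$ be the projection in the definition of balancing weights, so that $1-H_{ii}=1/\theta$. Apply the usual formula for deleted residuals to the rescaled readings $w_l^{1/2}y_l$. It gives
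\[
y_i-\hat f_{-i}(x_i)=\theta\,w_i^{-1/2}\sum_l(I-H)_{il}\,w_l^{1/2}y_l .
\]
Hence $\xi_{i,l}=\theta^2(I-H)_{il}^2\,w_l/w_i$ for all $i$ and $l$. Since $I-H$ is an orthogonal projection, $\sum_i(I-H)_{il}^2=1/\theta$. Therefore $\Xi^\top w=\theta w$.

By Theorem~\ref{thm:least}, the best GNE has $D=\sum_{r=0}^{M-1}(\Xi^\top)^r\gamma$, where $\gamma=(\gamma_i)$. If $\gamma$ is proportional to $w$, then $D=\Theta_M\Gamma$, and \eqref{eq:gap} gives equality in \eqref{eq:loss}. In general, let $\kappa$ be the ratio of the largest to the smallest of the numbers $\gamma_q/w_q$. Since $\Xi$ is nonnegative, $D\le\kappa\Theta_M\Gamma$. Using $\psi(z)\le\ln(1/z)$ for $z\le1$, we get $\Lc^*-\hat\Lc\le\frac N{2\alpha}\ln(\kappa\Theta_M)$. By \eqref{eq:asym}, this matches the lower bound to leading order.

Finally, let $X_1,\dots,X_N\in\R^n$ be the rows of $X$, written as columns. Forster's theorem~\cite{forster} states that if any $n$ of them are linearly independent, then some invertible matrix $G$ satisfies
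\[
\sum_i\frac{(GX_i)(GX_i)^\top}{\|GX_i\|^2}=\frac Nn\,I .
\]
Take $w_i=\|GX_i\|^{-2}$. Then $(\sum_iw_iX_iX_i^\top)^{-1}=\frac nNG^\top G$, so $H_{ii}=\frac nNw_i\|GX_i\|^2=\frac nN$.
\end{proof}

Since $N\ln\theta\ge n$, inequality \eqref{eq:loss} implies
\[
\Lc^*-\hat\Lc\ \ge\ \frac{n(M-1)-N(1+\ln M)}{2\alpha}.
\]
For large $M$, the waste per buyer is thus at least about $1/(2\alpha)$ for each regression parameter.

Semidefiniteness cannot be dropped from Assumption~\ref{ass:reg}. Suppose that, for each $i$, two disjoint groups of other sources give linear unbiased predictors $g$ and $g'$ of $f(x_i)$. The score $(y_i-g)(y_i-g')$, a device that goes back to Grubbs~\cite{grubbs}, has mean $\sigma_i^2(e_i)$. Corollary~\ref{cor:best} then gives an efficient GNE. This score is indefinite, so the buyer's realized payment has no upper bound. Under Assumption~\ref{ass:reg}, as in~\cite{cai,w17}, the payment never exceeds the fee.

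We turn last to the division of the bill.

\begin{theorem}
\label{thm:bill}
Consider the exponential model under Assumption~\ref{ass:gamma}. Let $i\ne q$ be sources with $\xi_{i,q}^k\ge\xi_0$ and $\xi_{q,i}^k\ge\xi_0$ for all $k$, where $\xi_0>0$, and put $\nu=4+3/\xi_0$. In every GNE, the total expected payment to source $i$ is at least $(M-1)\ln(1+\xi_0)/(2\alpha)$. Moreover, for each integer $t\ge1$ there is a set of at most $t\nu$ buyers such that all the remaining buyers together pay source $i$ at most $4^{-t}/(2\alpha)$ in expectation.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:least} to the matrix $\Xi$ whose only nonzero off-diagonal entries are $\xi_0$ in positions $(i,q)$ and $(q,i)$. All valuations exceed $1/(2\alpha)$, so the last term of \eqref{eq:series} gives $2\alpha D_i\ge(1+\xi_0)^{M-1}$. The source has utility zero, so her total expected payment is $e_i$. The first claim now follows from \eqref{eq:expo}.

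For the second claim, recall that the sets tight at $i$ form a chain from $\emptyset$ to $\Bc$. Let $T\ne\Bc$ be tight and put $\mu=d_i(\Bc\setminus T)>0$. Let $T'$ be the smallest tight set with $d_i(\Bc\setminus T')\le\mu/2$. Then $T\subset T'$, and we show that $|T'\setminus T|\le\nu$.

At most three buyers in $T'\setminus T$ have $d_i^k>\mu/4$. Let $W$ consist of the other buyers in $T'\setminus T$, and put $m=|W|$. For $k\in W$, the tight set $P_i^k$ is strictly contained in $T'$, so $d_i(\Bc\setminus P_i^k)>\mu/2$. Removing $k$ from $\Bc\setminus P_i^k$ leaves total slope greater than $\mu/4$. By \eqref{eq:foc},
\[
d_q^k\ge\xi_0\mu/4\qquad\text{for all }k\in W.
\]
Theorem~\ref{thm:rank}(a) also gives $d_i^k\ge\xi_0\sum_{j\succ_qk}d_q^j$. Sum this over $k\in W$, keeping only the terms with $j\in W$:
\[
\mu\ \ge\ d_i(W)\ \ge\ \frac{m(m-1)}2\cdot\frac{\xi_0^2\mu}4 .
\]
Thus $m\le1+3/\xi_0$, and $|T'\setminus T|\le\nu$.

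Start from $\emptyset$ and repeat this step $t$ times, stopping early if $\Bc$ is reached. We obtain a nonempty tight set $T$ with $|T|\le t\nu$ and $z=d_i(T)/D_i\ge1-2^{-t}$. Since $V_i(T)=V_i(\Bc)$, the buyers outside $T$ together pay
\begin{equation}
\label{eq:rest}
\phi_i(D_i)-\phi_i(zD_i)-(1-z)D_iv_i=\frac{\psi(z)}{2\alpha}.
\end{equation}
Here \eqref{eq:expo} applies because $d_i(T)>\dl_i$. Finally, $\psi(1-x)=\sum_{r\ge2}x^r/r\le x^2$ for $0\le x\le1/2$.
\end{proof}

The number $\nu$ depends neither on $M$ nor on the valuations. With identical buyers, the model does not determine who pays a given source. It does determine that, for large $M$, only a few of them pay a significant amount.

\section{Example: Three sources and many firms}
\label{sec:example}

Let three sources measure the same unknown number, in the exponential model with $\alpha=1/2$. Each firm estimates the number by the sample mean and has valuation $\gamma_i^k=2$ for every source. Each firm scores a source by her squared distance from the average of the other two. Then $N=3$, $n=1$, $\theta=3/2$, and $\xi_{i,l}^k=1/4$ for $l\ne i$. Equal weights are balancing.

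With two firms, the system \eqref{eq:leontief} gives incentives twice as large as the optimal ones. With three or more firms it has no nonnegative solution. Under Definition~\ref{def:accept}, Theorem~\ref{thm:least} gives a best equilibrium for every $M$:
\[
d_i^k=2\,(3/2)^{M-k},\qquad D_i=4\big((3/2)^M-1\big),\qquad \Gamma_i=2M .
\]
Each source is paid $\ln D_i$ in expectation. By \eqref{eq:rest}, firms $2,\dots,M$ together contribute $\psi(d_i^1/D_i)$. Since $d_i^1/D_i>1/3$, this is less than $\ln3-2/3<0.44$, however many firms there are. Table~\ref{tab:ex} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
Number of firms $M$ & 2 & 3 & 10 & 20 & 100\\
\hline
$D_i/\Gamma_i$ from \eqref{eq:leontief} & 2 & none & none & none & none\\
$D_i/\Gamma_i$ in the best GNE & 1.25 & 1.58 & 11.3 & 332 & $8.1\times10^{15}$\\
Price of stability & 1.01 & 1.03 & 1.38 & 2.03 & 6.66\\
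Share of the bill paid by firm 1 & 0.93 & 0.90 & 0.92 & 0.95 & 0.99\\
\hline
\end{tabular}
\caption{The three-source market. By Theorem~\ref{thm:reg}, no scores satisfying Assumption~\ref{ass:reg} give a smaller price of stability.}
\label{tab:ex}
\end{table}

\section{Closing remarks}
\label{sec:closing}

Under Assumptions~\ref{ass:sigma} and~\ref{ass:gamma}, the full acceptance constraints remove the nonexistence found in~\cite{w17}. In regression with nonnegative quadratic scores that vanish on noiseless data, incentives instead grow exponentially in the number of buyers.

As in the earlier work, our buyers are constrained to keep all contracts signed. The lower bounds do not rely on this restriction. Consider any two-stage game in which buyers may post arbitrary fees and slopes, and in which the sources sign everything whenever the profile is accepted. Whatever happens after a refusal, a pure equilibrium of that game with an accepted profile is a GNE in our sense. For the same reason, the lower bounds survive if buyers may also choose their scores from the classes considered.

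The existence result does rely on the restriction. We do not claim that the equilibria of Theorem~\ref{thm:rank} survive when a buyer may leave the market or drive out a rival's contract. Indeed, all expected payments are nonnegative by \eqref{eq:single}, so in the setting of Theorem~\ref{thm:bill} some buyer has cost at least $\big((M-1)\ln(1+\xi_0)-1/4\big)/(2\alpha\nu)$. If every buyer has an outside option that costs at most $\Lambda$, then an equilibrium with all contracts signed requires
\[
M\ \le\ 1+\frac{2\alpha\nu\Lambda+1/4}{\ln(1+\xi_0)} .
\]
When $\Lambda$ is the largest stand-alone cost, $\max_k\sum_i\phi_i(\gamma_i^k)$, this limit is logarithmic in the valuations. It remains open to describe the equilibria in which some contracts go unsigned, and to decide whether bounded non-quadratic scores can avoid the exponential growth.

\end{document}
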